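# Upscaled Vector Approximate Message Passing with Fast Transforms and Arbitrary Lipschitz Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

The State Evolution (SE) of Vector Approximate Message Passing (VAMP) with a non-separable denoiser is known when the right singular vectors of the measurement matrix are Haar distributed. Such a matrix cannot be stored at imaging scale, so large-scale implementations use fast transforms instead. In this work we construct a random orthogonal transform of cost $O(N\log N)$ that can replace a Haar matrix in every algorithm whose number of steps, Lipschitz constants and input power are bounded independently of $N$. The two runs can be coupled so that all their iterates differ by $o(\sqrt N)$. As a result, the SE of VAMP and of its Conjugate Gradient versions holds in probability for a fast operator, with any uniformly Lipschitz denoiser covered by the Haar theory, when the denoiser's divergence is set to its SE value. For algorithms that multiply only delocalized vectors, such as VAMP with bounded pixel values, one orthogonal matrix $H$ between two random signed permutations suffices if and only if $N^{-1}\sum_{i,j}H_{ij}^4\to0$. Lastly, we show that random signs cannot replace the permutations: for the commonly used signed subsampled transform, the SE fails for some Lipschitz denoiser.

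## I. Introduction

We consider the recovery of a signal $x\in\mathbb R^N$ from the measurements

$$y=Ax+w, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known, $M<N$, and $w\sim\mathcal N(0,v_wI_M)$. In imaging, $N$ is in the millions, $A$ may be ill-conditioned, and the prior knowledge about $x$ is held in a denoiser that combines many pixels.

Orthogonal and Vector Approximate Message Passing (VAMP) [2]–[4] alternate such a denoiser with a linear estimator. If the matrix $V$ in the singular value decomposition $A=USV^T$ is Haar distributed, the error follows a deterministic *State Evolution (SE)*. This was extended to non-separable Lipschitz denoisers in [5]. The expensive linear step can be approximated by Conjugate Gradient (CG) [6]. Skuratovs and Davies [1] developed stable corrections for the resulting CG-VAMP and introduced a warm-started version, WS-CG-VAMP. Like Memory AMP [7], these algorithms need only products with $A$ and $A^T$.

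Yet a Haar matrix has $N(N-1)/2$ free parameters, about $5\cdot10^{11}$ for the image reconstructed in [1]. The large-scale experiments in [1] and [5] therefore use the Fast ill-conditioned Johnson–Lindenstrauss (FIJL) operator

$$A=SPHD, \tag{2}$$

where $H$ is a fast orthogonal transform, $D$ is a diagonal matrix of random signs, and $P$ is a random permutation. The theory of the upscaled algorithms thus excludes the operators that make upscaling possible. This raises the question of whether any fast operator supports the whole theory.

The known answers concern entrywise nonlinearities. Randomly signed and permuted Hadamard matrices produce asymptotic freeness [8]. Universality of message passing for structured matrices was proved in [9]–[11], where the relevant entries are assumed to be at most $N^{-1/2+o(1)}$, and deterministic transforms are treated in [12]. For non-separable nonlinearities, the Gaussian SE of [13] was extended in [14] to matrices with independent entries. That work imposes a structural condition on the nonlinearities and shows that Lipschitz continuity alone is not enough. We are not aware of a result that covers general Lipschitz denoisers with any fast operator.

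In this work we answer the question for a fixed number of iterations. First, we prove that an orthogonal matrix $H$ with a small fourth moment $N^{-1}\sum H_{ij}^4$, placed between two random signed permutations, can replace a Haar matrix in every Lipschitz algorithm that multiplies delocalized vectors. The fourth moment condition is also necessary.

Second, we remove the delocalization requirement by adding a signed fast transform on each side. The resulting operator works for all Lipschitz algorithms. Counted in plane rotations, its cost is within a factor $2+o(1)$ of the best possible.

The third contribution is the transfer of the SE of VAMP, CG-VAMP and WS-CG-VAMP to fast operators. When the image and the denoiser outputs have bounded pixel values, it is enough to permute the pixels at random before applying (2). Without this permutation the statement is false, even if $HD$ is repeated any fixed number of times.

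### A. Notations

For a vector or matrix $v$, we write $\|v\|_N$ for its Euclidean (Frobenius) norm divided by $\sqrt N$. Lipschitz constants refer to this norm. By $[v]_B$ we mean $v$ with every entry clipped to $[-B,B]$. The matrix $Q$ is Haar distributed on the orthogonal group. The matrices $P$, $D$ and $\Pi$, with any indices, are independent uniformly random permutation, diagonal sign and signed permutation matrices. For an orthogonal $H\in\mathbb R^{N\times N}$ we set

$$\iota(H)=\frac1N\sum_{i,j}H_{ij}^4\in[1/N,1].$$

The letter $F$ denotes a deterministic orthogonal matrix with $|F_{ij}|\le\sqrt{2/N}$, such as the Discrete Cosine Transform (DCT) or the Walsh–Hadamard transform. Constants $C$ may change between lines and depend only on the parameters $L$ and $T$ introduced below.

## II. Message passing and Lipschitz algorithms

### A. Background on VAMP and its upscaled versions

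Starting from $x_{B\to A}^0=0$, VAMP iterates

$$
\begin{aligned}
x_{A\to B}^t&=x_{B\to A}^t+\alpha_tA^T\phi_t(AA^T)\,(y-Ax_{B\to A}^t),\\
x_{B\to A}^{t+1}&=\big(g_t(x_{A\to B}^t)-\gamma_tx_{A\to B}^t\big)/(1-\gamma_t).
\end{aligned}\tag{3}
$$

Here $g_t$ is the denoiser, $\gamma_t$ is its normalized divergence, $\alpha_t$ is a correction scalar, and $\phi_t(\lambda)=(v_w+v_t\lambda)^{-1}$ for a variance parameter $v_t$. In CG-VAMP, $\phi_t$ is a polynomial. WS-CG-VAMP adds similar terms from earlier iterations. The SE states that $x_{A\to B}^t-x$ acts on the denoiser as white Gaussian noise of a computable variance.

We write $A=USO$ with $O=V^T$ and use the following assumptions, where $L$ and $v_w$ do not depend on $N$.

**Assumption 1:** The triple $(x,U,S)$, the noise $w$ and the matrix $O$ are independent. Moreover, $\|x\|_N\le L$ and the singular values of $A$ are at most $L$.

**Assumption 2:** Each denoiser $g:\mathbb R^N\to\mathbb R^N$ is $L$-Lipschitz and satisfies $\|g(0)\|_N\le L$.

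By a *message passing algorithm* we mean a fixed finite list of operations, starting from $y$ and from independent random $\pm1$ probe vectors in $\mathbb R^N$. The allowed operations are:

- linear combinations with constant coefficients;
- products with $A$, $A^T$, or $\phi(AA^T)$ for a fixed function $\phi$ bounded on $[0,L^2]$;
- denoising of a signal-domain vector.

Scalars estimated from the data are treated in Section V-B.

### B. Lipschitz algorithms

We work with a larger class. The matrix $O$ maps the *signal side* $\mathbb R^N$ to the *spectral side* $\mathbb R^N$. Products in both directions are represented by the orthogonal matrix

$$J=J(O)=\begin{pmatrix}0&O^T\\O&0\end{pmatrix}.$$

An *$(L,T)$-algorithm* $\mathcal A$ computes queries $u_t\in\mathbb R^{2N}$ and answers $o_t\in\mathbb R^{2N}$ by

$$u_t=f_t(o_1,\dots,o_{t-1}),\qquad o_t=Ju_t,\qquad t=1,\dots,T, \tag{4}$$

where each $f_t$ is $L$-Lipschitz and $\|f_t(0)\|_N\le L$. The maps are otherwise arbitrary. In particular, they may depend on $x$, $w$, $U$ and $S$, so forming $y$ counts as one query.

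Let $\tau(O)=(u_1,o_1,\dots,u_T,o_T)$ be the trajectory. It satisfies $\|\tau(O)\|_N\le C$. We compare a random $O$ with the Haar matrix through

$$
\mathcal D(\mathcal A,O)=\inf\mathbb E\|\tau(O)-\tau(Q)\|_N
=\sup_\Phi\big|\mathbb E\Phi(\tau(O))-\mathbb E\Phi(\tau(Q))\big|. \tag{5}
$$

The infimum is over couplings, the supremum is over 1-Lipschitz functions, and the equality is Kantorovich duality [23]. This distance compares whole vectors, so it controls much more than the histograms of their entries.

## III. Replacing the Haar matrix by one permuted transform

A single transform cannot serve all algorithms. If $H$ is a Hadamard matrix, then $\Pi_1H\Pi_2$ maps the spike $\sqrt Ne_1$ to a $\pm1$ vector, which is far from Gaussian. We therefore measure the spikes in the queries of the *Haar* run by

$$\eta_B(\mathcal A)=\mathbb E\sum_{t=1}^T\big\|u_t-[u_t]_B\big\|_N\qquad\text{for }O=Q.$$

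**Theorem 1.** *For all $L,T$ there is a constant $C$ with the following property. For all $B,\varepsilon>0$ there is $\iota_0>0$ such that, in every dimension, every orthogonal $H$ with $\iota(H)\le\iota_0$ and every $(L,T)$-algorithm satisfy*

$$\mathcal D(\mathcal A,\Pi_1H\Pi_2)\le C\sqrt{\eta_B(\mathcal A)}+\varepsilon. \tag{6}$$

*Conversely, if $\mathcal D(\mathcal A,\Pi_1H\Pi_2)\to0$ as $N\to\infty$ for the algorithm that only multiplies $O$ by the all-ones vector, then $\iota(H)\to0$.*

*Proof.* See Appendices A–C. ∎

The DCT has $\iota\le2/N$. A block-diagonal matrix of DCTs of size $b$ has $\iota\le2/b$. Hence any fixed $\varepsilon$ in (6) is reached with a fixed block size, at cost $O(N)$. Scrambled block transforms were proposed for compressed sensing in [15].

The proof first treats entrywise algorithms by a graph expansion, as in [9] and [11]. A spanning-tree estimate replaces their entry bounds by the fourth moment condition.

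The main step is the passage to non-separable algorithms. We add a little noise to the answers. The likelihood ratio of a trajectory under the two matrix models then does not depend on the algorithm that produced it. By permutation invariance, it depends only on the empirical law of the rows of the trajectory. An entrywise algorithm can imitate this law, and this forces the ratio to be $e^{o(N)}$. Concentration of measure turns this weak bound into (6). The argument adapts the method of types and the blowing-up idea [18], together with the comparison of transcript probabilities used in cryptography [19].

## IV. A fast transform for all Lipschitz algorithms

The map $FD$ spreads out any fixed vector [16]. The queries of an algorithm are adaptive, but Theorem 1 needs them to be spread out only in the Haar run, and there the outer factors are hidden completely. Outer layers play a similar role in the construction of pseudorandom permutations and unitaries [17].

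**Theorem 2.** *Let $\iota(H)\to0$ as $N\to\infty$, and let*

$$O=D_1F^T\,\Pi_1H\Pi_2\,FD_2. \tag{7}$$

*Then, for all fixed $L$ and $T$, the supremum of $\mathcal D(\mathcal A,O)$ over all $(L,T)$-algorithms tends to zero.*

*Proof.* See Appendix D. ∎

When $F$ and $H$ are DCTs, the operator (7) is applied in $O(N\log N)$ operations and stored in $O(N)$ words. Its law does not depend on the algorithm or on the signal.

## V. State Evolution with fast operators

### A. Transfer of the Haar dynamics

Message passing acts diagonally on the spectral side, so fewer factors are needed.

**Theorem 3.** *Consider a message passing algorithm under Assumptions 1–2. Let $\iota(H)\to0$ and suppose that either*

*(a) $O=\Pi_1H\Pi_2FD$; or*

*(b) $O=\Pi_1H\Pi_2$, and the entries of $x$ and of all denoiser outputs are bounded by $L$.*

*Then the runs with $A=USO$ and $A=USQ$ can be coupled, with the same $x,U,S,w$ and probes, so that every computed vector $v$ satisfies $\|v(O)-v(Q)\|_N\to0$ in probability.*

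*Proof.* See Appendix D. ∎

Every limit of a mean squared error, a normalized inner product or a Lipschitz statistic that holds in the Haar model therefore holds in probability for these operators. This includes the SE of VAMP [5], and of CG-VAMP and WS-CG-VAMP [1], [6], with the scalars set to their SE values. The remaining hypotheses of those results are needed only for the Haar limits.

The signs in $\Pi_1$ can be absorbed into $U$. Since $w$ is isotropic, $U$ does not affect the law of the signal-domain iterates. For these iterates, case (b) therefore covers

$$A=SPHDP',$$

which is the FIJL operator (2) preceded by a random permutation of the pixels.

### B. Scalars estimated from the data

Suppose that each scalar $\theta$ of the algorithm is a fixed function of normalized inner products of earlier vectors. We call the algorithm *regularly tuned* if two conditions hold:

- In the Haar model, these inner products converge in probability to constants at which the function is continuous.
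- Near the limiting values, replacing $\theta$ by $\theta'$ changes the output of an operation with input $r$ by at most a constant times $|\theta-\theta'|(1+\|r\|_N)$.

The CG step sizes, the variance and correction estimators of [1], and the Monte Carlo divergence estimate with a fixed difference step are all functions of such inner products. They are continuous wherever their denominators are nonzero. The exact Jacobian trace of a general denoiser is not of this form.

**Corollary 1.** *Theorem 3 holds for regularly tuned algorithms.*

### C. Convex estimators

The result also reaches estimators defined by optimization, including total variation and nuclear norm penalties with a ridge term. Separable penalties were treated in [10].

**Corollary 2.** *Let Assumption 1 hold and let $O$ be as in Theorem 3(a). Let $\varrho:\mathbb R^N\to(-\infty,\infty]$ be proper, closed and $\lambda$-strongly convex, with $\lambda>0$ fixed and with a minimizer of $\|\cdot\|_N$-norm at most $L$. Then the conclusion of Theorem 3 holds for*

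$$\hat x=\arg\min_z\ \tfrac12\|y-Az\|^2+\varrho(z).$$

Both corollaries are proved in Appendix D.

## VI. Limitations of simpler operators

### A. Random signs are not sufficient

The row space of (2) is determined by $D$ and a subset of the rows of $H$, so it takes at most $4^N$ values. For $SPHD_k\cdots HD_1$ it takes at most $2^{(k+1)N}$ values. The next theorem shows that this is too few.

**Theorem 4.** *Let $M/N\to\delta<1$. Suppose that the row space of $A$ always belongs to a deterministic list of at most $e^{KN}$ nonzero subspaces of dimension at most $M$, with $K$ fixed. Let $x$ be deterministic with $\|x\|_N^2\to v_x\in(0,\infty)$, and let $v>0$. Then there are uniformly Lipschitz denoisers $g$ such that:*

*(i) for every $v'>0$ and standard Gaussian $\zeta$, almost surely $g(x+\sqrt{v'}\zeta)=x$ for all large $N$;*

*(ii) $g(r)=0$ for every $r$ in the row space of $A$ with $\|r-x\|_N^2\ge v/2$.*

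*Proof.* See Appendix E. ∎

By (i), the Gaussian limits required of a denoiser in [1] exist. The first denoiser input $r=x_{A\to B}^0$ in (3) lies in the row space of $A$. Take $v$ to be its SE variance. The SE then predicts both $\|r-x\|_N^2\to v$ and $\|g(r)-x\|_N\to0$, and (ii) makes these two predictions incompatible.

This denoiser is artificial, and the theorem does not say that a particular neural denoiser fails. However, its outputs are bounded whenever $x$ is, so Theorem 3(b) is false without the pixel permutation.

### B. The cost of imitating a Haar matrix

**Theorem 5.** *Let $O$ be a random product of signed permutations and at most $R_N$ rotations of coordinate planes. If the conclusion of Theorem 2 holds for $L=T=1$, then $R_N\ge(\frac12-o(1))N\log_2N$.*

*Proof.* See Appendix E, which uses the matrix entropy of [24]. ∎

For $N$ a power of two, let $F$ be the Walsh–Hadamard transform. Let $H$ consist of Walsh–Hadamard blocks of size $b\to\infty$ with $b=N^{o(1)}$. Then (7) uses $(1+o(1))N\log_2N$ rotations, twice the lower bound.

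## VII. Conclusions

For a fixed number of iterations and Lipschitz denoisers, the Haar model of VAMP describes operators that can be stored and applied at imaging scale. Random permutations make non-separable algorithms universal, the fourth moment identifies the admissible transforms, and outer signed transforms handle spikes. The proof gives no convergence rate and does not cover discontinuous denoisers. Both questions remain open, as does an explicit range of iteration counts growing with $N$.

## Appendix A: Separable algorithms

In Appendices A–C, $H$ runs through a sequence with $\iota(H)\to0$, which forces $N\to\infty$. We compare the *Haar model* $O=Q$ with the *permuted model* $O=\Pi_1H\Pi_2$.

We use the standard conditioning formula [3], [4]. Suppose that adaptive products with $Q$ and $Q^T$ have revealed $Y=QX$, where $X\in\mathbb R^{N\times k}$ has rank $k<N$. Let $a$ depend on this past and on randomness independent of $Q$. Then

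$$Qa=Y\alpha+\|a-X\alpha\|_N\frac{\zeta_\perp}{\|\zeta_\perp\|_N},\qquad \alpha=(X^TX)^{-1}X^Ta, \tag{8}$$

where $\zeta$ is standard Gaussian, independent of the past and of $a$, and $\zeta_\perp=\zeta-Y(Y^TY)^{-1}Y^T\zeta$. The symmetric formula holds for $Q^T$.

An *even graph* is a finite connected bipartite multigraph whose degrees are all even. Its two vertex classes correspond to the two sides. We define

$$\operatorname{val}(\Gamma)=\sum_{\ell:V(\Gamma)\to\{1,\dots,N\}}\ \prod_{(a,b)\in E(\Gamma)}H_{\ell(a)\ell(b)},$$

where $a$ is the spectral endpoint of the edge. Every edge cut of an even graph has even size, so the graph is 2-edge-connected. A graph sum over a 2-edge-connected graph is bounded by $N$ times the product of the operator norms of its edge matrices [20]. Hence

$$|\operatorname{val}(\Gamma)|\le N. \tag{9}$$

**Lemma 1.** *For each even graph, either $\operatorname{val}(\Gamma)=N$ for all orthogonal $H$, or $|\operatorname{val}(\Gamma)|\le N\sqrt{\iota(H)}$ for all orthogonal $H$.*

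*Proof.* By orthogonality, summing over the label of a vertex of degree two deletes that vertex and identifies its two neighbours. The result is an even graph with the same value. Repeating this leaves either a single vertex, whose value is $N$, or a graph of minimum degree at least four. We consider the second case.

Suppose first that $\Gamma$ is 4-edge-connected. By the Nash-Williams–Tutte theorem [21], it has two edge-disjoint spanning trees $\mathcal T_1,\mathcal T_2$. Since $|E|\ge2|V|$, there are two further edges $e_1,e_2$. Let $G_{ij}=H_{ij}^2$. This matrix is doubly stochastic and so has operator norm one. Bounding the factors of all other edges by one and applying Cauchy–Schwarz gives

$$|\operatorname{val}(\Gamma)|\le\prod_{k=1}^2\Big(\sum_\ell\prod_{(a,b)\in\mathcal T_k\cup\{e_k\}}G_{\ell(a)\ell(b)}\Big)^{1/2}.$$

In each sum we can remove leaves until one cycle remains, of some length $2m\ge2$. The sum then equals $\operatorname{Tr}(GG^T)^m\le\operatorname{Tr}GG^T=N\iota(H)$. Thus $|\operatorname{val}(\Gamma)|\le N\iota(H)$.

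Otherwise, choose a smallest vertex set $Z$ with exactly two leaving edges. Let $a,b\in Z$ be their endpoints, possibly equal. Then $|Z|\ge2$, and every nonempty proper subset of $Z$ has at least four leaving edges in $\Gamma$. Split the edges into those inside $Z$ and the rest. Cauchy–Schwarz over the labels of $a$ and $b$ gives

$$\operatorname{val}(\Gamma)^2\le\operatorname{val}(\Gamma_1)\operatorname{val}(\Gamma_2),$$

where $\Gamma_1$ and $\Gamma_2$ consist of two copies of the respective part, glued along $\{a,b\}$. All their degrees are even. Each component of $\Gamma-Z$ has at least two leaving edges, so there is only one component. Hence $\Gamma_2$ is connected and satisfies (9).

It remains to check that $\Gamma_1$ is 4-edge-connected. Consider the side of a cut that does not contain $b$.

- If it does not contain $a$ either, it meets one copy of $Z$ in a nonempty set that avoids $a$ and $b$. At least four edges leave this set within that copy.
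- If it contains $a$, at least three edges leave it in each copy.

The 4-edge-connected case now gives $\operatorname{val}(\Gamma_1)\le N\iota(H)$, which completes the proof. ∎

A *polynomial vector* is a fixed expression built from all-ones vectors and auxiliary independent standard Gaussian vectors on either side. It may use linear combinations and entrywise products within a side, and products with $O$ and $O^T$.

**Lemma 2.** *The average of the entries of a polynomial vector converges in probability to the same constant in both models.*

*Proof.* The auxiliary entries are exchangeable, so in the permuted model we may take $O=D_1HD_2$. The average is a fixed linear combination of sums

$$\frac1N\sum_\ell\prod_{(a,b)\in E(\mathcal T)}H_{\ell(a)\ell(b)}\prod_{v\in V(\mathcal T)}s_{\ell(v)}^{\deg v}\,m_v(\omega_{\ell(v)}).$$

Here $\mathcal T$ is a bipartite tree and $m_v$ is a monomial. The variables $s_i$ and $\omega_i$ are the sign and the auxiliary entries at coordinate $i$ on the side of $v$.

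Expand the expectation of the last product by the moment–cumulant formula. The cumulant of a block vanishes unless its vertices lie on one side and have one label, and it does not depend on that label. By the symmetry $s\mapsto-s$, it also vanishes if the total degree of the block is odd. Merging the vertices of each block shows that the expectation is a linear combination of terms $\operatorname{val}(\Gamma)/N$ over even graphs, with coefficients independent of $H$ and $N$. By Lemma 1, it equals a constant plus $O(\sqrt{\iota(H)})$.

In the variance, only partitions that join two trees remain. They give terms $\operatorname{val}(\Gamma)/N^2$ with $\Gamma$ even, so the variance is $O(1/N)$ by (9).

For the Haar model, note that $Q$ has the law of $D_1QD_2$ and that $\mathbb E\iota(Q)=3/(N+2)$. The same bounds apply conditionally on $Q$. ∎

The *type* of a collection of vectors is the pair of empirical laws of its rows, one for each side. We equip types with the metric $d$ whose square is the sum of the two squared 2-Wasserstein distances.

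A *separable algorithm* is a fixed finite computation from auxiliary Gaussian vectors. It uses products with $O$ and $O^T$, and fixed Lipschitz functions applied row by row within a side.

**Lemma 3.** *The type of the vectors of a separable algorithm converges in probability to the same deterministic limit in both models.*

*Proof.* Fix $\varepsilon>0$. On each side we construct a list of *basic* polynomial vectors whose joint empirical moments converge to those of independent standard normals. By Lemma 2, this property needs to be checked only in the Haar model. Every auxiliary Gaussian vector joins the list when it is first used.

For each vector $v$ of the algorithm, we also construct a surrogate $v^\circ$ that is an entrywise polynomial in the basic vectors. It satisfies $\|v-v^\circ\|_N\le K\varepsilon$ with probability tending to one in both models, where $K$ depends only on the algorithm.

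Consider a row-wise step $v=f(v_1,\dots,v_k)$. The vector $f(v_1^\circ,\dots,v_k^\circ)$ is a continuous function, of polynomial growth, of the basic vectors. Approximate this function within $\varepsilon$ in Gaussian $L^2$ by a polynomial, and let this polynomial define $v^\circ$. The Gaussian law is determined by its moments, so the empirical squared error converges to its Gaussian expectation.

For a product $v=Ov_1$, set $a=v_1^\circ+\varepsilon\omega$ with a new auxiliary vector $\omega$, and set $v^\circ=Oa$. Let $Y=OX$ collect the earlier surrogate products in both directions. By induction, $X^TX/N=Y^TY/N$ has a positive definite limit. Thus $\alpha$ in (8) converges to a constant $\bar\alpha$, and $\|a-X\alpha\|_N$ converges to some $\beta\ge\varepsilon$. In particular, the enlarged Gram matrix also has a positive definite limit.

In the Haar model, (8) shows that the polynomial vector

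$$z=(Oa-Y\bar\alpha)/\beta$$

equals $(1+o_P(1))\zeta$ plus a combination of the columns of $Y$ with $o_P(1)$ coefficients. These columns have bounded empirical moments, so $z$ can be added to the basic list. Then $v^\circ=Y\bar\alpha+\beta z$ has the required form, and the error bound follows from the orthogonality of $O$. Products with $O^T$ are treated symmetrically.

The surrogates have a common limiting type $\nu_\varepsilon$. With probability tending to one, the true type is within $O(\varepsilon)$ of it in both models. Hence $\nu_\varepsilon$ is Cauchy as $\varepsilon\to0$, and its limit is the required type. ∎

## Appendix B: From separable to non-separable algorithms

Fix $B>0$ and $\sigma\in(0,1]$. In the *noisy experiment*, a strategy chooses $u_t$ from the past and from private randomness, and receives

$$o_t=[Ju_t]_B+\sigma n_t, \tag{10}$$

where $n_t$ is a new standard Gaussian vector. We use two kinds of strategies.

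- The *clipped version* of an $(L,T)$-algorithm chooses $u_t=[f_t(o_1,\dots,o_{t-1})]_B$.
- A *separable strategy* forms each half of $u_t$ by applying a fixed Lipschitz function to the rows of the past and of a new Gaussian vector. Together with (10), it is a separable algorithm.

We write $\mathbb P,\mathbb E$ for the Haar model and $\mathbb P',\mathbb E'$ for the permuted model.

**Lemma 4.** *For any sequence of $(L,T)$-algorithms and 1-Lipschitz functions $\Phi_N$, the noisy trajectories $\tau$ of the clipped versions satisfy $\mathbb E\Phi_N(\tau)-\mathbb E'\Phi_N(\tau)\to0$.*

*Proof.* It suffices to prove the claim along a further subsequence of any given subsequence.

*Step 1: concentration.* For every $\varepsilon>0$ there is $c>0$ such that, for large $N$ and every 1-Lipschitz $\Phi$,

$$\mathbb P(|\Phi-\mathbb E\Phi|>\varepsilon)\le e^{-cN},\qquad \mathbb P'(|\Phi-\mathbb E'\Phi|>\varepsilon)\le e^{-cN}. \tag{11}$$

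To see this, we examine each independent source of randomness. The concentration inequalities used below can be found in [22].

The trajectory is a $C$-Lipschitz function of the noise vectors, so Gaussian concentration gives an exponent proportional to $\varepsilon^2N$.

Clipping commutes with signed permutations, and both the queries and the clipped products have entries bounded by $B$. Changing $k$ signs, or the values of a permutation at $k$ places, therefore changes $\tau$ by at most $CB\sqrt{k/N}$. On the cube and on the symmetric group, the Hamming $\theta N$-neighbourhood of a set of measure at least $1/2$ has measure at least $1-2e^{-c_0\theta^2N}$, with $c_0$ universal. For permutations this is Maurey's inequality. We obtain concentration about the median with an exponent proportional to $\varepsilon^4N$, and the mean is within $o(1)$ of the median.

In the Haar model, write $Q=Q_0\operatorname{diag}(\pm1,1,\dots,1)$ with $Q_0$ Haar on $SO(N)$. The sign changes $\tau$ by $O(N^{-1/2})$. As a function of $Q_0$, $\Phi$ is $O(1)$-Lipschitz in the unnormalized Frobenius norm. The Gromov–Milman inequality gives an exponent proportional to $\varepsilon^2N$.

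Averaging over one source preserves these moduli of continuity in the others. Applying the bounds one source at a time proves (11).

*Step 2: a limiting type.* In the Haar model, the rows of $\tau$ have uniformly bounded fourth moments. Along a subsequence, the mean empirical laws on the two sides therefore converge weakly to a pair $\nu$. By (11), row averages of bounded Lipschitz functions converge in probability to their integrals under $\nu$. The fourth moment bound upgrades this to $d(\tau,\nu)\to0$ in probability. Since $d(\cdot,\nu)$ is 1-Lipschitz, (11) gives, for each $\varepsilon>0$, some $c>0$ with

$$\mathbb P(d(\tau,\nu)>\varepsilon)\le e^{-cN}\quad\text{for large }N. \tag{12}$$

*Step 3: likelihoods.* For a full or partial trajectory $h$, define

$$\mathcal L_O(h)=\exp\Big(-\frac N{2\sigma^2}\sum_s\big\|o_s-[Ju_s]_B\big\|_N^2\Big),$$

where the sum runs over the answered queries. Let $p(h)$ and $p'(h)$ be the averages of $\mathcal L_O(h)$ over $O$ in the two models, with $h$ held fixed.

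The kernels by which a strategy chooses its queries do not involve $O$. Hence two facts hold for every strategy. The density of the Haar law of $\tau$ with respect to the permuted law is $p(\tau)/p'(\tau)$. In the Haar model, the posterior law of $O$ given $h$ has density $\mathcal L_O(h)/p(h)$ with respect to Haar measure.

Both models are invariant under permutations within each side, so $p$ and $p'$ are invariant under the corresponding row permutations. Moreover, $d(h,h')$ is the minimum of $\|h-h'\|_N$ over such permutations of $h$.

All arrays within distance one of $\nu$, or of one of its marginals, have norm at most some $R$. The residual map $h\mapsto(o_s-[Ju_s]_B)_s$ is $\sqrt2$-Lipschitz and vanishes at zero. On these arrays, with $K=2R/\sigma^2$, we thus have

$$|\log\mathcal L_O(h)-\log\mathcal L_O(h')|\le KN\|h-h'\|_N\quad\text{for every }O. \tag{13}$$

*Step 4: separable imitation of $\nu$.* Let $\nu_t$ be the marginal of $\nu$ on $(u_1,o_1,\dots,u_t,o_t)$, and let $\nu_t^-$ be the same marginal without $o_t$. Call a type *attainable* if, for every $\theta>0$, some separable strategy in the Haar model produces an array within distance $\theta$ of it with probability tending to one. We show by induction that $\nu_T=\nu$ is attainable. The case $t=0$ is trivial.

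Suppose that $\nu_{t-1}$ is attainable. On each side, $\nu_t^-$ is the law of $(Z,\kappa(Z,\xi))$, where $Z$ has the law prescribed by $\nu_{t-1}$, $\xi$ is an independent standard normal, and $\kappa$ is bounded and measurable. Approximate $\kappa$ in $L^2$ by a Lipschitz function. Then take a strategy whose limiting type is close enough to $\nu_{t-1}$, relative to this Lipschitz constant, and use the approximation as its next query. By the law of large numbers for the new Gaussian vector, $\nu_t^-$ is attainable.

Next, let $h=(u_1,o_1,\dots,u_t)$ be a history. Let $q_\varepsilon(h)$ be the conditional probability that $d((h,o_t),\nu_t)>\varepsilon$, computed from the posterior in Step 3. This function is permutation invariant and is the same for all strategies.

Fix $\varepsilon>0$, take $c$ from (12), and choose $0<\theta<\min\{1,\varepsilon,c/(4K)\}$. For the clipped algorithm, $\mathbb Eq_\varepsilon(h)\le e^{-cN}$ and $d(h,\nu_t^-)\to0$ in probability. By Markov's inequality, for large $N$ there is a history $h_N$ with

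$$d(h_N,\nu_t^-)\le\theta,\qquad q_\varepsilon(h_N)\le3e^{-cN}.$$

Now let $h$ be *any* history with $d(h,\nu_t^-)\le\theta$. After a row permutation, $\|h-h_N\|_N\le2\theta$. By (13), the two posterior densities differ by a factor of at most $e^{4K\theta N}$. If both histories are extended using the same $O$ and $n_t$, the extended arrays are at most $3\theta$ apart. Therefore

$$q_{\varepsilon+3\theta}(h)\le3e^{-(c-4K\theta)N}\to0,$$

uniformly in $h$. A separable strategy that comes within $\theta$ of $\nu_t^-$ thus comes within $4\varepsilon$ of $\nu_t$. This completes the induction.

*Step 5: the likelihood ratio near $\nu$.* Set $\Lambda=N^{-1}\log(p/p')$. For $0<\theta\le1/2$, let $\mathcal B_\theta=\{\tau:d(\tau,\nu)\le2\theta\}$. By (13) and permutation invariance, $\Lambda$ varies by at most $8K\theta$ on $\mathcal B_\theta$.

By Step 4 and Lemma 3, some separable strategy lands in $\mathcal B_\theta$ with probability tending to one in *both* models. For this strategy, a change of measure gives

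$$\mathbb P(\Lambda<-\theta)\le e^{-\theta N},\qquad\mathbb P'(\Lambda>\theta)\le e^{-\theta N}.$$

For large $N$, the set $\mathcal B_\theta$ therefore contains a point with $\Lambda\ge-\theta$ and a point with $\Lambda\le\theta$. It follows that

$$|\Lambda|\le(1+8K)\theta\quad\text{on }\mathcal B_\theta. \tag{14}$$

*Step 6: conclusion.* We return to the clipped algorithm and fix $\varepsilon>0$. By (11) and (12), the set

$$\mathcal E=\mathcal B_\theta\cap\{|\Phi_N-\mathbb E\Phi_N|\le\varepsilon\}$$

has $\mathbb P(\mathcal E)\ge1/2$ for large $N$. By (14), $\mathbb P'(\mathcal E)\ge\frac12e^{-(1+8K)\theta N}$. For small $\theta$ and large $N$, this exceeds the bound $e^{-cN}$ in (11). Hence $\mathcal E$ meets the set $\{|\Phi_N-\mathbb E'\Phi_N|\le\varepsilon\}$, and so $|\mathbb E\Phi_N-\mathbb E'\Phi_N|\le2\varepsilon$. ∎

## Appendix C: Proof of Theorem 1

We first show that delocalized queries have delocalized answers.

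**Lemma 5.** *For all $L,T,B$ and $\sigma\in(0,1]$, there are $B'\ge B$ and $N_0$ such that, for $N\ge N_0$, every $(L,T)$-algorithm in the Haar model satisfies*

$$\mathbb E\sum_t\|o_t-[o_t]_{B'}\|_N\le C(\eta_B+\sigma).$$

*Proof.* Consider the perturbed run $\bar u_t=[f_t(\bar o_1,\dots,\bar o_{t-1})]_B+\sigma\omega_t$, $\bar o_t=J\bar u_t$, with new Gaussian vectors $\omega_t$. Induction on $t$ gives $\mathbb E\|\bar\tau-\tau\|_N\le C(\eta_B+\sigma)$.

Process its $2T$ products with $Q$ and $Q^T$ one at a time. With probability tending to one, uniformly over algorithms, the following hold:

- each half of each $\omega_t$, and each $\zeta$ in (8), has empirical fourth moment at most four;
- $\|\zeta_\perp\|_N\ge1/2$ in every product;
- each multiplied vector is at distance at least $\sigma/2$ from the span of the previously revealed vectors on its side.

On this event, the normalized Gram matrices have bounded entries and determinants bounded below. Formula (8) then writes each answer as a combination, with bounded coefficients, of earlier vectors and a Gaussian vector. By induction, $N^{-1}\sum_i\bar o_{t,i}^4\le K'$ for a constant $K'=K'(L,T,B,\sigma)$.

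The inequality

$$(a-[a]_{B'})^2\le a^4/B'^2 \tag{15}$$

gives $\|\bar o_t-[\bar o_t]_{B'}\|_N\le\sigma$ on this event, for $B'$ large. The claim follows because $v\mapsto v-[v]_{B'}$ is 1-Lipschitz and $\|o_t\|_N\le C$. ∎

To prove (6), take any sequence of matrices with $\iota(H)\to0$ and any sequence of $(L,T)$-algorithms. Fix $\sigma\in(0,1]$, take $B'$ from Lemma 5, and put $\Delta=\eta_B+\sigma\le C$. Let $\tau$ be the exact trajectory. Let $\tilde\tau$ be the noisy trajectory of the clipped version, with clipping level $B'$ and the same matrix. In the Haar model, Lemma 5 and induction on $t$ give

$$\mathbb E\|\tau-\tilde\tau\|_N\le C\Delta. \tag{16}$$

We need a similar bound in the permuted model. The function

$$\Psi(\tau)=\sum_t\Big(\|u_t-f_t(o_1,\dots,o_{t-1})\|_N+\big|\|u_t\|_N-\|o_t\|_N\big|\Big)$$

is $C$-Lipschitz and vanishes on exact trajectories. By (16) and Lemma 4, $\mathbb E'\Psi(\tilde\tau)\le C\Delta+o(1)$. This controls the effect of clipping the queries.

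For the answers, put $z=J\tilde u_t$, so that $\|z\|_N=\|\tilde u_t\|_N$. Then

$$\|z-[z]_{B'}\|_N^2\le\|z\|_N^2-\|[z]_{B'}\|_N^2\le2\|\tilde u_t\|_N\big(\Psi(\tilde\tau)+\sigma\|n_t\|_N\big).$$

Clipping does not increase norms, so $\mathbb E'\|\tilde u_t\|_N\le C$ whatever the value of $B'$. By Cauchy–Schwarz, $\tilde\tau$ satisfies each equation in (4) up to an error of expected norm at most $C\sqrt\Delta+o(1)$. Propagating these errors through the Lipschitz maps gives

$$\mathbb E'\|\tau-\tilde\tau\|_N\le C\sqrt\Delta+o(1). \tag{17}$$

Combining (16), (17) and Lemma 4 in (5), we obtain

$$\mathcal D\le C\sqrt{\eta_B}+C\sqrt\sigma+o(1).$$

If no suitable $\iota_0$ existed for some $B$ and $\varepsilon$, there would be a sequence with $\iota(H)\to0$ that violates (6) with this constant $C$. Choosing $C\sqrt\sigma<\varepsilon/2$ gives a contradiction.

For the converse, $Q$ maps the all-ones vector to a uniform point on the sphere of radius $\sqrt N$. If $\mathcal D\to0$, a uniformly chosen entry of the answer in the permuted model therefore converges in law to $\mathcal N(0,1)$. This entry has the law of $\sum_jH_{ij}s_j$, with $i$ uniform and the signs $s_j$ independent. Its sixth moment is at most 15, so its fourth moment converges to 3. That moment equals $3-2\iota(H)$, and hence $\iota(H)\to0$. ∎

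## Appendix D: Proofs for the fast operators

*Proof of Theorem 2.* Put $E=\operatorname{diag}(FD_2,FD_1)$. For any orthogonal $O_c$,

$$J(D_1F^TO_cFD_2)=E^TJ(O_c)E.$$

Given $E$, let $\mathcal A^E$ be the $(L,T)$-algorithm with the maps $Ef_t(E^T\cdot)$. Its trajectory on $O_c$ is $E\,\tau(D_1F^TO_cFD_2)$.

When $O_c=Q$, the matrix $D_1F^TQFD_2$ is Haar and independent of $E$. The queries of $\mathcal A^E$ are then $Eu_t$, with $u_t$ independent of $E$ and $\|u_t\|_N\le C$. For a fixed $a\in\mathbb R^N$,

$$\mathbb E(FDa)_i^4\le3\Big(\sum_jF_{ij}^2a_j^2\Big)^2\le12\|a\|_N^4. \tag{18}$$

With (15), this gives $\mathbb E\eta_B(\mathcal A^E)\le C/B$. By Theorem 1 and Jensen's inequality, for large $N$ and all $\mathcal A$,

$$\mathcal D(\mathcal A,O)\le\mathbb E\,\mathcal D(\mathcal A^E,\Pi_1H\Pi_2)\le C/\sqrt B+\varepsilon.$$

Since $B$ and $\varepsilon$ are arbitrary, the theorem follows. ∎

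*Proof of Theorem 3.* Replace $w$ by zero on the event $\|w\|_N^2>v_w+1$, whose probability tends to zero. Conditionally on $x,U,S,w$ and the probes, the computation is an $(L',T')$-algorithm with fixed $L'$ and $T'$. Every computed vector is a Lipschitz function of its trajectory. In case (a) we also condition on $D$ and conjugate by $E=\operatorname{diag}(FD,I)$, as above.

Call a sequence of random vectors *delocalized* if

$$\lim_{B\to\infty}\limsup_{N\to\infty}\mathbb E\|v-[v]_B\|_N=0.$$

This property is preserved by sums and by bounded diagonal matrices, including rectangular ones. We show by induction that all queries of the Haar run are delocalized. If the earlier queries are delocalized, so are the earlier answers, because the uniform bound of Lemma 5 can be averaged over the conditioning variables. For the next query we distinguish the two sides.

- A spectral-side query is a sum of bounded diagonal matrices applied to earlier answers and to $U^Tw$. It is therefore delocalized.
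- In case (b), a signal-side query is a linear combination of earlier answers and of vectors with bounded entries. In case (a), it has the form $FDa$, with $a$ of bounded norm and independent of $D$, so (18) applies.

Averaging (6) now shows that the expected conditional distance $\mathcal D$ tends to zero. Optimal conditional couplings can be selected measurably [23, Cor. 5.22], which gives the required coupling. ∎

*Proof of Corollary 1.* Freeze every scalar at its Haar limit, and compare the tuned and frozen runs on the same matrix. Suppose that their earlier vectors differ by $o_P(1)$ in $\|\cdot\|_N$, and that the relevant inner products of one of the two runs have the prescribed limits. By continuity, the next tuned scalar converges to its frozen value. The next vectors then also differ by $o_P(1)$.

In the Haar model, this induction applies by the definition of regular tuning. The frozen Haar run thus has the prescribed limits. By Theorem 3, so does the frozen fast run, and the induction applies in the fast model as well. Under the coupling of the two frozen runs, all four runs are within $o_P(1)$ of each other. ∎

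*Proof of Corollary 2.* Let $s=L^{-2}$ and $z_0=0$, and iterate

$$z_{k+1}=\operatorname{prox}_{s\varrho}\big(z_k+sA^T(y-Az_k)\big).$$

The proximal map is $(1+s\lambda)^{-1}$-Lipschitz and fixes the minimizer of $\varrho$. It therefore satisfies Assumption 2 with the constant $\max\{1,2L\}$. The iteration is a contraction with fixed point $\hat x$, so

$$\|z_k-\hat x\|_N\le\frac{(1+s\lambda)^{1-k}}{s\lambda}\|z_1\|_N.$$

In both models, $\|z_1\|_N$ is bounded in probability. Apply Theorem 3 for each fixed $k$, and then let $k$ grow slowly enough with $N$. ∎

## Appendix E: Proofs of the lower bounds

*Proof of Theorem 4.* Let $\mathcal C$ be the set of points $r$ in the union of the listed subspaces with $\|r-x\|_N^2\ge v/2$. Measuring distances in $\|\cdot\|_N$, define

$$g(r)=x\,\min\{1,\operatorname{dist}(r,\mathcal C)/\theta\},$$

where $\theta\le\sqrt v/10$ is a positive constant chosen below. This map is $(\|x\|_N/\theta)$-Lipschitz and satisfies (ii).

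Let $r=x+\sqrt{v'}\zeta$. If $v'\le v/4$, then almost surely $\|r-x\|_N\le0.6\sqrt v$ for large $N$, and so $\operatorname{dist}(r,\mathcal C)\ge\theta$.

If $v'>v/4$, put $m=N-M$. For each listed subspace, project $r$ onto $m$ directions orthogonal to it. The projection has density at most $(\pi v/2)^{-m/2}$. A Euclidean ball of radius $\theta\sqrt N$ in $\mathbb R^m$ has volume at most $(2\pi e\theta^2N/m)^{m/2}$. A union bound gives

$$\mathbb P(\operatorname{dist}(r,\mathcal C)<\theta)\le e^{KN}\Big(\frac{4e\theta^2N}{vm}\Big)^{m/2}.$$

Since $m/N\to1-\delta>0$, a small $\theta=\theta(K,\delta,v)$ makes this at most $e^{-N}$ for large $N$. The Borel–Cantelli lemma gives (i). ∎

*Proof of Theorem 5.* Let $\mathcal H(O)=-\sum_{i,j}O_{ij}^2\log_2O_{ij}^2$. This entropy is zero at the identity and is unchanged by signed permutations. A rotation of two rows preserves the sum $r_j$ of their squared entries in column $j$, and raises the entropy of that column by at most $r_j$. Since $\sum_jr_j=2$, we have $\mathcal H(O)\le2R_N$.

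Consider the algorithm that computes $o=\sqrt NOe_j$. By (5) and (15),

$$\mathbb E\|o-[o]_B\|_N\le\sqrt3/B+o(1),$$

uniformly in $j$. As $\|o\|_N=1$, the entries of $o$ that exceed $2B$ in absolute value carry at most a fraction $4\|o-[o]_B\|_N$ of its energy. All other entries satisfy $O_{ij}^2\le4B^2/N$. Summing over the columns gives

$$2R_N\ge\mathbb E\mathcal H(O)\ge N\big(1-4\sqrt3/B-o(1)\big)\log_2\frac N{4B^2}.$$

Letting $N\to\infty$ and then $B\to\infty$ completes the proof. ∎
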